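# A Cost Formula for Black-Box Reductions with an Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu et al. (2024) reduce convex and weakly convex composite problems to calls of an inner solver that decreases a strongly convex objective only down to an error floor. We ask how cheap any such reduction can be. Let a call with strong convexity $\gamma$ have cost $\mathcal C(\gamma)$ and floor $\delta(\gamma)$, where $\mathcal C$ and $\delta$ are nonincreasing, $\inf\mathcal C>0$, and $\gamma\delta(\gamma)$ is nondecreasing. We define an explicit quantity $\mathsf V$ that balances an acceleration term against a squared integral over noise levels.

Consider randomized reductions that see the objective only through quadratically regularized calls. In high dimension, they must pay $\Omega(\mathsf V\sigma\Delta/\epsilon^2)$ to make the Moreau gradient of a $\sigma$-weakly convex function with initial gap $\Delta$ at most a small $\epsilon$. They must pay $\Omega(\mathsf V)$ in the convex case. A new multilevel reduction attains both bounds, up to constant factors in cost and accuracy, when one call reaches the floor. When calls only contract the error, it loses at most one logarithmic factor. For power-law costs and floors the formula has three regimes. For the variance reduced cost of Gu et al. with a constant floor, their frameworks are optimal at the floor and can be improved polynomially above it on ill-conditioned problems.

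## 1 Introduction

We consider composite problems

$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+r(x),\tag{1}$$

where $f$ is smooth and $r$ is proper, closed and convex. In zeroth-order (ZO) optimization, $f$ is typically an average of $n$ functions and cost is counted in function queries.

Cheap ZO methods often stall at a positive error. Gu et al. (2024) capture this by the ZO objective decrease (ZOOD) property: on a strongly convex problem, one run of the solver contracts the optimality gap up to an additive floor. Their frameworks AdaptRdct-C and AdaptRdct-NC turn any such solver into a method for convex or weakly convex problems. AdaptRdct-NC uses $O(\sigma\Delta/\epsilon^2)$ stages and pays $\mathcal C(\sigma)$ in each.

Calls with a larger modulus $\gamma$ are cheaper, and acceleration can replace one stage by about $\sqrt{\gamma/\sigma}$ of them. Such calls, however, reveal a subgradient only up to a possibly adversarial error of order $\sqrt{\gamma\delta(\gamma)}$. A reduction can also mix many moduli, and it might share work between stages. We determine how much these options can gain. Table 1 shows the outcome for power laws.

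**Table 1.** Total cost divided by $\sigma\Delta/\epsilon^2$ on weakly convex problems. Here $\mathcal C(\gamma)=a+b(\sigma/\gamma)^p$ and $\delta(\gamma)=\delta(\sigma)(\sigma/\gamma)^q$, with $p>1/2$ and $0\le q<1$. The slack $\zeta=\epsilon^2/(\sigma\delta(\sigma))$ exceeds a constant, and $A=a+a^{1-1/(2p)}b^{1/(2p)}$.

| Reduction | Range | Cost |
|---|---|---|
| AdaptRdct-NC (Gu et al., 2024) | all | $O(a+b)$ |
| The same, with Catalyst in each stage (Kulunchakov and Mairal, 2019) | all | $\tilde O(A+b\,\zeta^{-(2p-1)/(2-2q)})$ |
| Best possible¹ (this paper) | $p+q<1$ | $\asymp A+b\,\zeta^{-(2p-1)/(1-2q)}$ |
| | $p+q=1$ | $\asymp A+b\,\zeta^{-1}\log^2\zeta$ |
| | $p+q>1$ | $\asymp A+b\,\zeta^{-p/(1-q)}$ |

¹ The lower bounds need high dimension. If calls only contract the error, the upper bounds have $a\log(2+b/a)$ in place of $a$.

**Novelties.**

- We prove a lower bound for every monotone cost and floor profile (Theorem 3). It allows randomized reductions with adaptive moduli and unbounded centers. In the weakly convex case it contains the full factor $\sigma\Delta/\epsilon^2$, so the cost $\mathsf V$ cannot be amortized over stages.
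- We give a reduction that attains the bound in the sense above (Theorems 1 and 2). It corrects cheap calls by rare expensive ones. Each correction is extrapolated by its own amount, chosen so that the gain in a lower model of $F$ pays for the variance of that correction. No constant factor is lost per level.

The lower bound concerns black-box reductions. It does not cover algorithms that query $f$ directly.

## 2 Related Work

**Black-Box Reduction Techniques.** Catalyst (Lin et al., 2015) accelerates an inner solver through the proximal method of Güler (1992). Allen-Zhu and Hazan (2016) gave reductions for solvers that contract the gap with no floor, and ZOOD relaxes their condition.

The closest upper bound is due to Kulunchakov and Mairal (2019), who also allow a floor. In their Proposition 4, Catalyst with modulus $\gamma$ on a $\sigma$-strongly convex problem amplifies the floor by about $\gamma/\sigma$. They reduce this loss for solvers that also return a model of the objective. Our reduction needs only the returned point.

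**Inexact Oracles and Multilevel Estimation.** Devolder et al. (2014) studied error accumulation in fast gradient methods. Van Dessel and Glineur (2023) optimize accuracy schedules for given algorithms. Paing and Jacot (2026) balance the bias and variance of gradient oracles against a cost model.

Our estimator is randomized multilevel Monte Carlo (Blanchet and Glynn, 2015), and our squared integral has the form of the sample allocation of Giles (2008). Asi et al. (2021) and Carmon et al. (2022) debias a proximal point by solving one subproblem more and more accurately. A floor forbids this, so our levels solve different subproblems. The idea of taking subgradients between the averaged and the dual iterate appears in Defazio et al. (2024).

**Lower Bounds.** Adil et al. (2024) prove lower bounds for zero-respecting methods with exact proximal oracles. We borrow random rotations and links with a flat region from Woodworth and Srebro (2016). Adding a nonconvex potential to each coordinate of a convex chain follows Carmon et al. (2021). Our chains have bounded tension, which lets an inexact solver hide their next link, and we superpose chains tuned to the solver's profile.

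## 3 Preliminaries

Norms are Euclidean. A function $f$ is $\sigma$-weakly convex if $f+\frac\sigma2\|\cdot\|^2$ is convex. The Moreau envelope is $F_\lambda(x)=\min_y\{F(y)+\frac1{2\lambda}\|y-x\|^2\}$. For $\lambda<1/\sigma$ its minimizer $y$ satisfies $\nabla F_\lambda(x)=(x-y)/\lambda\in\partial F(y)$.

Let $F(x_0)-\inf F\le\Delta$. We study the two tasks of Gu et al. (2024), and attach parameters $(\mathsf S,\sigma,\nu)$ to each.

- **(NC)** The function $f$ is $\sigma$-weakly convex, and we want $\mathbb E\|\nabla F_{1/(2\sigma)}(\hat x)\|^2\le\epsilon^2$. Put $\mathsf S=\sigma\Delta/\epsilon^2$ and $\nu=\epsilon$.
- **(C)** The function $f$ is convex, a minimizer satisfies $\|x_0-x^*\|^2\le\Theta$, and we want $\mathbb EF(\hat x)-F(x^*)\le\epsilon$. Put $\mathsf S=1$, $\sigma=\epsilon/\Theta$ and $\nu=\epsilon/\sqrt\Theta$.

**Definition 1 (Solver).** A call consists of a modulus $\gamma>0$, a center $c$ and a start $x\in\operatorname{dom}r$. Its subproblem is

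$$\Psi=F+\tfrac{\gamma+\sigma}2\|\cdot-c\|^2\ \text{ in (NC)},\qquad \Psi=F+\tfrac\gamma2\|\cdot-c\|^2\ \text{ in (C)}.$$

A solver with profile $(\mathcal C,\delta)$ and contraction $\mathcal K\in[0,1)$ charges $\mathcal C(\gamma)$. Using fresh randomness, it returns $y$ with

$$\mathbb E\Psi(y)-\min\Psi\le\mathcal K\,(\Psi(x)-\min\Psi)+\delta(\gamma).$$

This is the ZOOD inequality of Gu et al., with $\delta=(1-\mathcal K)\delta_\mu+\mathcal E$ in their notation. The case $\mathcal K=0$ is a proximal oracle with additive error. We call $\eta(\gamma)=\sqrt{\gamma\delta(\gamma)}$ the *noise* of a call.

**Definition 2 (Reduction).** A reduction is a measurable randomized procedure that knows $r$, $x_0$ and all parameters, and learns about $f$ only from the points returned by calls. It must complete the task for every admissible $F$ and every solver with the given profile and contraction. Its cost is its worst-case expected total charge.

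### 3.1 Assumptions

**A1.** The functions $\mathcal C$ and $\delta$ are nonincreasing, $\inf\mathcal C>0$, and $\eta$ is nondecreasing.

**A2.** In (NC), $\mathsf S$ exceeds a sufficiently large absolute constant. In (C), $\Delta\ge10\epsilon$.

Constants in upper bounds may depend on $\mathcal K$. Those in Theorem 3 are absolute.

### 3.2 The Cost Formula

The cheapest call with noise at most $u$ costs

$$\mathsf c(u)=\inf\{\mathcal C(\gamma):\gamma\ge\sigma,\ \eta(\gamma)\le u\},\qquad\inf\emptyset=\infty.$$

**Definition 3.** Let $\mathsf V(\sigma,\nu)=\inf_{\gamma\ge\sigma}V_\gamma(\sigma,\nu)$, where

$$V_\gamma(\sigma,\nu)=\sqrt{\frac\gamma\sigma}\;\mathcal C(\gamma)+\frac1{\nu^2}\left(\int_\nu^{\max\{\nu,\eta(\gamma)\}}\sqrt{\mathsf c(u)}\,du\right)^2.\tag{2}$$

**Remark 1.** The first term pays for acceleration at modulus $\gamma$. The second pays for correcting the noise from $\eta(\gamma)$ down to $\nu$. The following facts are immediate from (2).

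- If $\eta(\sigma)>\nu$, then $\mathsf V=\infty$. Otherwise $\mathsf V\le\mathcal C(\sigma)$.
- $\mathsf V$ is nonincreasing in $\nu$.
- $\mathsf V(K\sigma,\nu)\ge K^{-1/2}\mathsf V(\sigma,\nu)$ for $K\ge1$.

## 4 A Multilevel Reduction Framework

Let $\Phi=F$ in (C), and let $\Phi=F+\sigma\|\cdot-\tilde x\|^2$ for some point $\tilde x$ in (NC). Then $\Phi$ is convex. By A1, a call on $\Phi+\frac\gamma2\|\cdot-c\|^2$ has cost at most $\mathcal C(\gamma)$ and floor at most $\delta(\gamma)$.

### 4.1 The Ladder Method

The routine $\mathrm{Solve}(\gamma,w,h)$ takes an anchor $w$ and a gradient hint $h$, and sets $c=w+h/\gamma$. It returns an approximate minimizer $y$ of $\Phi+\frac\gamma2\|\cdot-c\|^2$, together with $g=\gamma(c-y)$.

If $\mathcal K=0$, Solve is one call. Otherwise it has a depth parameter $\Lambda$. For $i=\Lambda,\dots,0$ it then runs the solver a constant number of times on

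$$\Psi_i(y)=\Phi(y)-\langle h,y\rangle+2^{i-1}\gamma\|y-w\|^2 .$$

The first run starts at $x_0$, and each later run starts at the previous output.

**Definition 4 (Plan).** A plan at scale $\tau$ is a sequence $\gamma_0\le\dots\le\gamma_J$ with $\gamma_k\ge4^k\tau$ for all $k$ and $\gamma_J=4^J\tau$. Its *price* is $\sum_k2^k\mathcal C(\gamma_k)$. Its *noise* is $\Sigma=\sum_k2^{-k}\eta(\gamma_k)^2$.

**Algorithm 1 (Ladder).** The input is a point $x_0\in\operatorname{dom}\Phi$ and a plan. Put

$$N=2^J,\qquad\beta=\frac1{48\gamma_J},\qquad\rho_{t,k}=\frac1\tau\Big(4^{-k}+2^{-k}\frac{t-1}{2N}\Big),\qquad z_1=y_0^J=x_0.$$

For $t=1,\dots,N$:

1. Draw $K_t\in\{0,\dots,J\}$ independently, with $\Pr(K_t\le k)=2^{k-J}$. Set $y_t^{J+1}=y_{t-1}^J$ and $g_t^{J+1}=0$.
2. For $k=J,J-1,\dots,K_t$, put $\theta=1/(\gamma_k\rho_{t,k})$ and compute
$$(y_t^k,g_t^k)=\mathrm{Solve}\big(\gamma_k,\ (1-\theta)y_t^{k+1}+\theta z_t,\ g_t^{k+1}\big).$$
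3. Set $\hat g_t=\sum_{k=K_t}^J2^{J-k}(g_t^k-g_t^{k+1})$ and $z_{t+1}=z_t-\beta t\hat g_t$.

Output $y_N^J$.

**Theorem 1.** *Suppose A1 holds and $x^*$ minimizes $\Phi$. Let $\xi\in(0,1]$ and $\Lambda=\lceil10J+\log_2(54000/\xi)\rceil$. Algorithm 1 invokes Solve at level $k$ an expected $2^k$ times, and*

$$\mathbb E\Phi(y_N^J)-\Phi(x^*)\le96\tau\|x_0-x^*\|^2+O(\Sigma/\tau)+\xi\,(\Phi(x_0)-\Phi(x^*)).$$

### 4.2 The Reductions

In (C) we run Algorithm 1 once. In (NC) we use it as the inner solver of AdaptRdct-NC.

**Theorem 2.** *Suppose A1 and A2 hold. There is a constant $c_0>0$ such that the following holds for both tasks whenever the stated bound is finite.*

1. *If $\mathcal K=0$, some reduction has cost $O(\mathsf S\,\mathsf V(\sigma,c_0\nu))$.*
2. *If $\mathcal K>0$, then for each $\gamma\ge\sigma$ some reduction has cost $O(\mathsf S\,V_\gamma^+(\sigma,c_0\nu))$. Here $V_\gamma^+\le(\Lambda+1)V_\gamma$ is (2) computed with $\mathcal C^+(\cdot)=\sum_{i=0}^\Lambda\mathcal C(2^i\,\cdot)$. One can take $\Lambda=O(\log\frac{2\gamma}\sigma)$ in (NC) and $\Lambda=O(\log\frac{\gamma\Delta}{\sigma\epsilon})$ in (C).*

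## 5 A Lower Bound for All Reductions

Fix any $\gamma_*\ge\sigma$ with $\mathcal C(\gamma_*)\le2\inf\mathcal C$.

**Theorem 3.** *Suppose A1 and A2 hold, and $d$ exceeds a fixed polynomial in $\mathsf S$, $\gamma_*/\sigma$ and $\mathcal C(\sigma)/\inf\mathcal C$. For both tasks and every $\mathcal K\in[0,1)$, every reduction has cost*

$$\Omega\big(\mathsf S\,\mathsf V(\sigma,180\nu)\big).$$

*If this quantity is infinite, no reduction completes the task. The bound holds already for $O(\gamma_*)$-smooth $f$, with $r$ the indicator of a ball and a deterministic solver that ignores its start.*

**Remark 2.** By Remark 1, no reduction reaches $\epsilon^2\ll\sigma\delta(\sigma)$ in (NC), or $\epsilon\ll\delta(\epsilon/\Theta)$ in (C). For a constant floor, the final accuracy of AdaptRdct-NC and AdaptRdct-C therefore has the best possible order.

## 6 Applications

**Corollary 1.** *Let $\mathcal C(\gamma)=a+b(\sigma/\gamma)^p$ and $\delta(\gamma)=\delta(\sigma)(\sigma/\gamma)^q$, with $a,b>0$, $p>1/2$ and $0\le q\le1$. If $\zeta=\nu^2/(\sigma\delta(\sigma))\ge4$, then, with constants depending on $p$ and $q$,*

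$$\mathsf V(\sigma,\nu)\asymp a+a^{1-\frac1{2p}}b^{\frac1{2p}}+b\cdot\begin{cases}\zeta^{-(2p-1)/(1-2q)},&p+q<1,\\ \zeta^{-1}\log^2\zeta,&p+q=1,\\ \zeta^{-p/(1-q)},&p+q>1,\ q<1,\\ 0,&q=1.\end{cases}$$

*This order is attained at some $\gamma\le\sigma\max\{1,(b/a)^{1/p}\}$.*

For these costs $\mathcal C^+(\gamma)=O(a\Lambda+b(\sigma/\gamma)^p)$. A positive $\mathcal K$ thus affects only the fixed charge $a$, and Table 1 follows.

Gu et al. report cost $O(n+dL/\gamma)$ and a constant floor for ZOR-ProxSVRG. Counting the curvature of the added quadratic, this cost is $n+d+dL/\gamma$. For ZOR-ProxSAGA they report the same cost up to a logarithm, and their Theorem 6 has a floor proportional to $1/\gamma$.

We use these only as example profiles, with a uniform bound in place of $\|\nabla f(x^*)\|$. We neither rely on nor confirm those two analyses, which treat a reused gradient estimate as conditionally unbiased.

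**Corollary 2.** *Consider (NC) for $L$-smooth $f$, with $\mathcal C(\gamma)=n+d+dL/\gamma$. Let $L/\sigma$, $\mathsf S$ and $\epsilon^2/(\sigma\delta(\sigma))$ exceed a large constant, and let $d\ge\operatorname{poly}(L/\sigma,\mathsf S)$. If $\delta$ is constant and $\mathcal K=0$, the optimal cost is of order*

$$\frac{\sigma\Delta}{\epsilon^2}\left(n+d+\sqrt{\frac{(n+d)dL}\sigma}+\frac{dL\delta}{\epsilon^2}\log^2\frac{\epsilon^2}{\sigma\delta}\right).$$

*If $\delta\propto1/\gamma$, the last term is absent. If $\mathcal K>0$, the same lower bound holds, and the upper bound has an extra factor $O(\sqrt{\log(L/\sigma)})$ on the square-root term only.*

**Remark 3.** AdaptRdct-NC pays $O(n+dL/\sigma)$ per stage. With a constant floor, this is optimal when $\epsilon^2$ is a constant multiple of $\sigma\delta$. At slack $\zeta$, the term $dL/\sigma$ can be divided by $\zeta/\log^2\zeta$ until the other terms take over, and by no more. With a floor proportional to $1/\gamma$, acceleration is available already at a constant multiple of the floor. In (C), the same formulas apply with $\mathsf S=1$ and $\zeta=\epsilon/\delta(\sigma)$. For $\mathcal K>0$, the upper bound then uses the value of $\Lambda$ given for (C) in Theorem 2.

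## 7 Conclusion

For monotone profiles in high dimension, formula (2) determines the cost of black-box reductions from a solver with an error floor. The outer loop of AdaptRdct-NC can be kept, and the gain comes from mixing moduli within a stage. For $\mathcal K>0$ our bounds differ by up to a logarithmic factor. We have not treated low dimension, non-quadratic regularization, or solvers that return more than a point.

## Appendix A: Proof of Theorem 1

Assume $\Phi(x^*)=0$. For the analysis, continue every ladder down to $k=0$ with imaginary calls that do not affect the iterates. The whole ladder at time $t$ is then independent of $K_t$.

The definition of $\rho_{t,k}$ gives $\theta\in(0,1]$ and

$$\frac{t\,2^{J-k}}{2\gamma_J}\le\rho_{t,k}\le\frac{3\cdot2^{-k}}{2\tau},\qquad\rho_{t,k}\le4\rho_{t,k+1},\qquad\rho_{t,k}\ge\frac1{\tau N^2}.\tag{3}$$

Let $\bar y_t^k$ be the exact minimizer at level $k$. Put $\bar g_t^k=\gamma_k(c-\bar y_t^k)\in\partial\Phi(\bar y_t^k)$, and define the lower model

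$$\ell_t^k(x)=\Phi(\bar y_t^k)+\langle\bar g_t^k,x-\bar y_t^k\rangle\le\Phi(x).$$

Let $e_t^k$ be $2\gamma_k$ times the subproblem gap of $y_t^k$. Strong convexity gives $\|g_t^k-\bar g_t^k\|^2\le e_t^k$. Write

$$\bar s_t^k=\bar g_t^k-g_t^{k+1},\qquad s_t^k=g_t^k-g_t^{k+1},$$

$$W=\sum_{t,k}t\rho_{t,k}\|\bar s_t^k\|^2,\qquad U=\sum_{t,k}t\rho_{t,k}e_t^k.$$

Both sums have finite expectation, by induction over the calls, Lemma 2 and nonexpansiveness of the proximal map. We drop the index $t$ where possible.

**Step 1: the first level.** Put $A_t=t(t+1)/2$. At $k=J$ we have $\theta=t/A_t$ and $t\rho_{t,J}=A_t/\gamma_J$, and the hint is zero. Hence the anchor $w$ satisfies

$$\ell^J(w)=\Phi(\bar y^J)+\frac{\|\bar s^J\|^2}{\gamma_J},\qquad\Phi(y^J)\le\Phi(\bar y^J)+\frac{\|\bar s^J\|^2+e^J}{2\gamma_J}.$$

Since $A_t\ell^J(w)\le A_{t-1}\Phi(y_{t-1}^J)+t\ell^J(z_t)$, we get

$$t\ell^J(z_t)\ge A_t\Phi(y_t^J)-A_{t-1}\Phi(y_{t-1}^J)+\tfrac12t\rho_{t,J}\big(\|\bar s^J\|^2-e^J\big).\tag{4}$$

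**Step 2: each correction raises the model at $z_t$.** Let $k<J$, $\rho=\rho_{t,k}$ and $v=g^{k+1}-\bar g^{k+1}$. By construction,

$$\bar y^k=(1-\theta)y^{k+1}+\theta(z_t-\rho\bar s^k),\qquad y^{k+1}=\bar y^{k+1}-v/\gamma_{k+1}.$$

With $\alpha=(1-\theta)\gamma_k/\gamma_{k+1}\in[0,1]$, this rearranges to

$$z_t-\bar y^k=\tfrac{1-\theta}\theta(\bar y^k-\bar y^{k+1})+\rho(\bar s^k+\alpha v).$$

The affine function $\ell^k-\ell^{k+1}$ is nonnegative at $\bar y^k$ and has slope $\bar g^k-\bar g^{k+1}=\bar s^k+v$. By monotonicity of $\partial\Phi$, this slope has nonnegative inner product with $\bar y^k-\bar y^{k+1}$. Therefore

$$\ell^k(z_t)-\ell^{k+1}(z_t)\ge\rho\langle\bar s^k+v,\bar s^k+\alpha v\rangle\ge\rho\big(\tfrac12\|\bar s^k\|^2-2e^{k+1}\big).\tag{5}$$

Sum (4) and $t$ times (5), and use $\rho_{t,k}\le4\rho_{t,k+1}$:

$$\sum_tt\ell_t^0(z_t)\ge A_N\Phi(y_N^J)+\tfrac12W-9U.\tag{6}$$

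**Step 3: variance and bias.** Averaging over $K_t$ gives $\mathbb E_{K_t}\hat g_t=g_t^0$. Since $\sum_l2^{-|k-l|/2}<6$, it also gives

$$\mathbb E_{K_t}\|\hat g_t\|^2=\sum_{k,l}2^{J-\max(k,l)}\langle s^k,s^l\rangle\le6\sum_k2^{J-k}\|s^k\|^2\le12\sum_k2^{J-k}\big(\|\bar s^k\|^2+e^k\big).$$

By (3) and the choice of $\beta$,

$$\sum_t\tfrac{\beta t^2}2\mathbb E\|\hat g_t\|^2\le\tfrac14\mathbb E(W+U).$$

Because $\ell^0(x^*)\le0$, Young's inequality gives

$$t\ell^0(z_t)\le t\langle g^0,z_t-x^*\rangle+\frac{\|z_t-x^*\|^2}{4\beta N}+\beta Nt^2e^0,$$

and $\beta Nt^2\le t\rho_{t,0}/24$ by (3). With $Z_t=\mathbb E\|z_t-x^*\|^2/(2\beta)$, the update of $z_t$ gives

$$t\,\mathbb E\langle g_t^0,z_t-x^*\rangle=Z_t-Z_{t+1}+\tfrac{\beta t^2}2\mathbb E\|\hat g_t\|^2.$$

Combining these bounds with (6),

$$A_N\mathbb E\Phi(y_N^J)+\tfrac14\mathbb EW+Z_{N+1}\le Z_1+10\,\mathbb EU+\tfrac12\max_tZ_t.$$

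The same argument, summed only up to an earlier time, bounds every $Z_t$ by this right-hand side. So $\max_tZ_t\le2(Z_1+10\,\mathbb EU)$, and

$$A_N\mathbb E\Phi(y_N^J)+\tfrac14\mathbb EW\le2Z_1+20\,\mathbb EU.\tag{7}$$

**Step 4: solver errors.** Put $X=\sum_{t,k}\|s_t^k\|$. There are at most $N^2$ terms, so (3) gives $X^2\le2\tau N^4(W+U)$.

We have $\|z_t-x_0\|\le\beta N^2X\le X/\tau$. Each anchor $w$ is a convex combination of $z_t$ and an earlier $y$, and $y^k=w-s^k/\gamma_k$. Thus every anchor lies within $2X/\tau$ of $x_0$. Hints have norm at most $X$, so every center lies within $3X/\tau$ of $x_0$. Since $\gamma_k\le\tau N^2$, each subproblem satisfies

$$2\gamma_k\operatorname{gap}(x_0)\le2\gamma_k\Phi(x_0)+\gamma_k^2\|x_0-c\|^2\le2\tau N^2\Phi(x_0)+18\tau N^8(W+U).$$

Apply Lemma 2, with $\kappa=10^{-3}$, and use $\sum_{t,k}t\rho_{t,k}\le3N^2/\tau$:

$$\mathbb EU\le\kappa\,\mathbb EW+O(A_N\Sigma/\tau)+2^{-\Lambda}\big(6N^4\Phi(x_0)+54N^{10}\,\mathbb E(W+U)\big).$$

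Our choice of $\Lambda$ gives $54N^{10}2^{-\Lambda}\le\kappa\xi$. Hence

$$20\,\mathbb EU\le\tfrac14\mathbb EW+O(A_N\Sigma/\tau)+\xi\Phi(x_0).$$

Insert this in (7) and divide by $A_N\ge1$. Since $2Z_1/A_N\le96\tau\|x_0-x^*\|^2$, the theorem follows. ∎

## Appendix B: Proof of Theorem 2

**Lemma 1.** *Let $\tau=\sigma/768$, $\gamma\ge\sigma$ and $V_\gamma(\sigma,\nu)<\infty$. There is a plan at scale $\tau$ with price $O(V_\gamma(\sigma,\nu))$, noise at most $160\nu^2$, and $2^J\le2\sqrt{\gamma/\tau}$.*

*Proof.* Put $\nu_i=2^{i+1}\nu$ and $\mathsf c_i=\mathsf c(\nu_i)$. Let $m\ge0$ be least with $\nu_m\ge\eta(\gamma)$. Since $\mathsf c$ is nonincreasing, $D=\sum_{i<m}2^i\sqrt{\mathsf c_i}$ satisfies $D^2\le V_\gamma$.

For $i<m$, choose $\hat\gamma_i\ge\sigma$ with $\eta(\hat\gamma_i)\le\nu_i$ and $\mathcal C(\hat\gamma_i)\le2\mathsf c_i$. Taking running maxima preserves both properties, so we may assume $\hat\gamma_0\le\dots\le\hat\gamma_m:=\gamma$.

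For $i<m$ put $n_i=2^iD/\sqrt{\mathsf c_i}\ge1$. These numbers increase, and

$$\sum_{i<m}n_i\mathsf c_i=D^2,\qquad\sum_{i<m}4^i/n_i\le1.$$

Set $n_{-1}=0$ and $n_m=\infty$. Define $\gamma_k=\hat\gamma_i$ when $n_{i-1}<2^k\le n_i$. Then

$$\sum_{k\ge0}2^{-k}\eta(\gamma_k)^2\le2\nu_0^2+\sum_{i=1}^m\frac{2\nu_i^2}{n_{i-1}}\le40\nu^2.$$

Stop at the first $J$ with $\gamma_J\le4^J\tau$. Then $J\ge1$ and $4^{J-1}\tau<\gamma_{J-1}\le\gamma_J\le\gamma$, which bounds $2^J$. The price is at most $4D^2+2^{J+1}\mathcal C(\gamma)=O(V_\gamma)$.

Finally raise $\gamma_J$ to $4^J\tau$. By A1, the price does not increase and the noise grows by a factor of at most 4. ∎

Now apply Lemma 1 with $c_0\nu$ in place of $\nu$. Use $\mathcal C^+$ if $\mathcal K>0$; the bound on $J$, and hence on $\Lambda$, does not depend on the cost function. One run of Algorithm 1 then costs $O(V_\gamma)$ if $\mathcal K=0$, and $O(V_\gamma^+)$ otherwise.

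**Task (C).** Take $\xi=\epsilon/(4\Delta)$. Theorem 1 bounds the error by $\epsilon/8+O(c_0^2\epsilon)+\epsilon/4$, which is at most $\epsilon$ for small $c_0$.

**Task (NC).** In stage $s$, run Algorithm 1 from $x_{s-1}$ on $\Phi_s=F+\sigma\|\cdot-x_{s-1}\|^2$ with $\xi=1/4$. Call the output $x_s$. Let $x_s^*$ minimize $\Phi_s$, and put $G_s=F(x_{s-1})-\Phi_s(x_s^*)$. By $\sigma$-strong convexity,

$$G_s\ge\frac\sigma2\|x_{s-1}-x_s^*\|^2=\frac{\|\nabla F_{1/(2\sigma)}(x_{s-1})\|^2}{8\sigma}.$$

Conditionally on the past, Theorem 1 gives

$$\mathbb EF(x_s)\le\mathbb E\Phi_s(x_s)\le F(x_{s-1})-\tfrac12G_s+O(c_0^2\epsilon^2/\sigma).$$

Sum over $S=\lceil32\mathsf S\rceil$ stages, and draw $\hat x$ uniformly from $x_0,\dots,x_{S-1}$. Then

$$\mathbb E\|\nabla F_{1/(2\sigma)}(\hat x)\|^2\le16\sigma\Delta/S+O(c_0^2\epsilon^2)\le\epsilon^2.\qquad∎$$

## Appendix C: Proof of Theorem 3

Rescaling $x$ and $F$, and the profile with them, leaves costs and $\mathsf V$ unchanged. Take $x_0=0$ and normalize as follows.

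- In (NC), let $\sigma=2$ and $\epsilon=1/60$. Put $P=\lfloor\Delta/8\rfloor$. By A2, $P\ge2$ and $P\asymp\mathsf S$.
- In (C), let $\Theta=25$ and $\epsilon=1/2$. Put $P=1$, and replace $\gamma_*$ by $\max\{\gamma_*,2\}=O(\gamma_*)$.

Put $V=\mathsf V(2,3)$, and define $\mathsf c$ using moduli $\gamma\ge2$. By Remark 1, it suffices in both tasks to prove that the cost is $\Omega(PV)$.

**Step 0: the case $V=\infty$.** Here $\eta(2)>3$, so A1 gives $\delta(\gamma)\ge\min\{9/2,9/\gamma\}$. Let $f_\pm(x)=\pm x_1$, and let $r$ be the indicator of the unit ball. The solver that minimizes the subproblem without $f_\pm$ has gap at most $\min\{2,1/(2\gamma)\}$. It is therefore admissible, and the law of the output does not depend on the sign.

In (C), the two errors at any point sum to at least 2. In (NC), let $g_\pm$ be the two Moreau gradients at a point, and $y_\pm$ the proximal points. Convexity gives $1\pm(y_\pm)_1\le2\|g_\pm\|$, while $\|y_+-y_-\|\le(\|g_+\|+\|g_-\|)/4$. So $\|g_+\|+\|g_-\|\ge8/9$. In both tasks the reduction fails for one sign.

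From now on, $0<V\le\mathcal C(2)$.

**Step 1: choosing the scales.** Put $\nu_i=3\cdot2^i$, $\mathsf c_i=\mathsf c(\nu_i)$ and $D_m=\sum_{i<m}2^i\sqrt{\mathsf c_i}$. Let $m\ge1$ be least with $D_m^2\ge V/2$; it exists because $\inf\mathcal C>0$.

If $\gamma\ge2$ and $\eta(\gamma)\le\nu_{m-1}$, the second term of (2) is at most $D_{m-1}^2<V/2$. For all such $\gamma$ we therefore have

$$\sqrt{\gamma/2}\;\mathcal C(\gamma)\ge V/2.\tag{8}$$

Group the indices $i<m$ by the value of $\lfloor\log_2\mathsf c_i\rfloor$, and let $I$ contain the last index of each group. A group contributes to $D_m$ at most $\sqrt8$ times its last term. Hence $D=\sum_{i\in I}2^i\sqrt{\mathsf c_i}$ satisfies $D^2\ge V/16$. For $i\in I$ set

$$\omega_i=2^i\sqrt{\mathsf c_i}/D,\qquad N_i=\lceil2\cdot4^i/\omega_i\rceil.$$

Then $\sum_i\omega_i=1$ and

$$2\cdot4^i\le\omega_iN_i\le3\cdot4^i,\qquad2\omega_i/N_i\le\mathsf c_i/D^2.\tag{9}$$

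We claim that $\bar N=\max_iN_i$ is $O(\sqrt{\gamma_*})$. If $m=1$, then $\bar N=2$. Otherwise $D_m\le3D_{m-1}$, so $N_i\le3D_m^2/\mathsf c_i=O(V/\mathsf c_i)$. For any $\gamma$ covered by (8), applying (8) to $\min\{\gamma,\gamma_*\}$ gives $\mathcal C(\gamma)\ge\frac V4\sqrt{2/\gamma_*}$. This bounds $\mathsf c_i$ from below and proves the claim.

**Step 2: the hard function.** Let $\varphi(0)=0$ and $\varphi'(s)=\min\{(s-1)_+,1\}$. Let $\pi$ be the continuous function that equals 1 on $(-\infty,-2]\cup[2,4]$, equals 0 on $[-1,1]\cup[5,\infty)$, and is linear in between. In (C), take $\pi=0$ instead. With $z_0=5$, define the chain

$$H_N(z)=\sum_{l=1}^{PN}\Big[\varphi\big(N(z_{l-1}-z_l)\big)-\int_0^{z_l}\pi(s)\,ds\Big].$$

The *tension* of link $l$ is $T_l=N\varphi'(N(z_{l-1}-z_l))\in[0,N]$, and $T_{PN+1}=0$. The tension is positive exactly when $z_{l-1}-z_l>1/N$. We have

$$-\partial_lH_N(z)=\pi(z_l)+T_l-T_{l+1}.\tag{10}$$

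Let $\{u_{i,l}:i\in I,\ 1\le l\le PN_i\}$ be a uniformly random orthonormal family, and let $M$ be its size. Define

$$f(x)=\sum_{i\in I}\frac{\omega_i}{N_i}H_{N_i}(z^i(x)),\qquad z^i_l(x)=\sqrt{N_i/\omega_i}\,\langle u_{i,l},x\rangle.$$

Let $r$ be the indicator of the ball of radius $R=500P$.

The function $f$ is $(4\bar N^2+1)$-smooth, hence $O(\gamma_*)$-smooth. In (NC) it is 1-weakly convex, and $F(0)-\inf F\le5+3P\le\Delta$. In (C) it is convex and $F(0)\le5$. Its minimum 0 is then attained at a point of norm 5, where all $z^i_l=5$.

For a vector $k=(k_i)$, let $f^k$ keep only the first $k_i$ summands of chain $i$. It depends only on the vectors $u_{i,l}$ with $l\le k_i$. Every $f^k$ has gradient norm at most $\Gamma=\sqrt P(\bar N+1)$. Put $\vartheta=1/(4\bar N^2(R+\Gamma))$. Since $\omega_iN_i\ge1$,

$$\|x\|\le R+\Gamma\ \text{ and }\ |\langle u_{i,l},x\rangle|\le\vartheta\|x\|\quad\Longrightarrow\quad|z_l^i(x)|\le\frac1{4N_i}.\tag{11}$$

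**Step 3: the hard solver.** In (C), calls with $\gamma<2$ are answered exactly. For every other call, put $\gamma'=\max\{\gamma,2\}$. Call chain $i$ *visible* if $\eta(\gamma')\le\nu_i$, and *hidden* otherwise. Set

$$j_i=1+\lceil2N_i/\sqrt{\gamma'}\rceil\ \text{ for visible chains},\qquad j_i=0\ \text{ for hidden chains}.$$

Let $l_i(c)$ be the last $l$ with $|\langle u_{i,l},c\rangle|>\vartheta\|c\|$, or 0 if there is none. Put $k_i=\min\{l_i(c)+j_i,PN_i\}$. The solver returns the exact minimizer $y$ of the subproblem with $f^k$ in place of $f$.

We show that the true gap of $y$ is at most $\delta(\gamma)$. The optimality condition on the ball can be written as

$$y=c'-\lambda\nabla f^k(y),$$

where $c'$ is a positive multiple of $c$ and $0<\lambda\le1/\gamma'\le1/2$. In particular $\|c'\|\le R+\Gamma$.

Fix a chain with $k_i<PN_i$, drop its index, and write $z=z(y)$. By (11), $|z_l(c')|\le1/(4N)$ for $l>l(c)$. Thus $|z_l|\le1/(4N)$ for $l>k$. Among the omitted terms, only link $k+1$ can have nonzero gradient at $y$.

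Suppose the chain is visible. We claim that $z_k\le1/(2N)$, so that this link has zero gradient too. Assume otherwise, and use the tensions of the truncated chain, for which $T_{k+1}=0$. If $l(c)<l\le k$ and $z_l>0$, then (10) and $\pi(z_l)\le z_l$ give

$$\lambda(T_l-T_{l+1})\ge\frac{z_l}2-\frac1{4N}.$$

Hence $T_k>0$ and $z_{k-1}>z_k+1/N$. By induction, for $0\le s<j$,

$$z_{k-s}>\frac{s+1/2}N,\qquad\lambda(T_{k-s}-T_{k-s+1})>\frac s{2N}.$$

Summing gives $\lambda N\ge\lambda T_{k-j+1}>j(j-1)/(4N)$. This contradicts the choice of $j$.

So only hidden chains contribute to $\nabla f(y)-\nabla f^k(y)$, each through one link. By (9),

$$\|\nabla f(y)-\nabla f^k(y)\|^2\le\sum_{i\text{ hidden}}2\omega_iN_i\le\sum_{i:\,3\cdot2^i<\eta(\gamma')}6\cdot4^i\le\eta(\gamma')^2.$$

This difference is a subgradient at $y$ of the true subproblem, which is $(\gamma'/2)$-strongly convex. The gap is therefore at most $\eta(\gamma')^2/\gamma'=\delta(\gamma')\le\delta(\gamma)$.

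**Step 4: progress per unit cost.** Every visible chain has $\mathsf c_i\le\mathcal C(\gamma')$. These numbers lie in distinct dyadic ranges, so they sum to at most $3\mathcal C(\gamma')$. If some chain is visible, (8) applies to $\gamma'$. With (9), we obtain for every call

$$\sum_{i\in I}\frac{\omega_ij_i}{N_i}\le\frac{3\mathcal C(\gamma')}{D^2}+\frac{2\sqrt2\,\mathcal C(\gamma')}V\le\frac{51\,\mathcal C(\gamma)}V.\tag{12}$$

**Step 5: directions cannot be guessed.** Suppose a reduction has cost at most $PV/2040$. Stop it, with output 0, just before its total charge would exceed $PV/204$. By Markov's inequality this changes the run with probability at most $0.1$. The stopped reduction makes at most $Q=\lceil PV/\inf\mathcal C\rceil$ calls. In (C) it makes no call with $\gamma<2$, because $V\le\mathcal C(2)$.

Fix its random seed. A *script* is a sequence of at most $Q$ truncation vectors $k^1,k^2,\dots$. There are at most $2^{M(Q+1)}$ scripts. For a fixed script, answer call $t$ with the minimizer for $f^{k^t}$. The next center, or the output, is then a function $x$ of the vectors $u_{i,l}$ with $l\le\max_tk_i^t$.

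Conditionally on those vectors, each remaining vector $u$ is uniform on the unit sphere of a subspace of dimension at least $d-M$. The spherical cap bound gives

$$\Pr\big(|\langle u,x\rangle|>\vartheta\|x\|\big)\le2e^{-(d-M)\vartheta^2/2}.$$

Take $d\ge M+CM(Q+1)/\vartheta^2$ for a large absolute constant $C$. Since $M\le P\bar N^2$, this threshold is polynomial in the stated parameters. By a union bound, with probability at least $0.9$ none of these events occurs for any script.

The true run follows one of the scripts. Let $K_i$ be the largest truncation index used so far on chain $i$. On the good event, each new center has $l_i(c)\le K_i$, so a call increases $K_i$ by at most $j_i$. By (12), at the end

$$\sum_i\omega_iK_i/N_i\le P/4.$$

Call chain $i$ *unfinished* if $K_i\le PN_i/2$. With probability at least $0.8$, the original reduction thus has both of the following properties:

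- the unfinished chains have total weight at least $1/2$;
- its output satisfies $|\langle u_{i,l},\hat x\rangle|\le\vartheta\|\hat x\|$ for all $i$ and all $l>K_i$.

**Step 6: the output fails.** Work on this event.

In (C), we may assume $\|\hat x\|\le R$, since otherwise $F(\hat x)=\infty$. By (11), the last coordinate of each unfinished chain is at most 1. Jensen's inequality gives $H_{N_i}\ge N_i\varphi(4)=2.5N_i$. Hence $F(\hat x)\ge1.25$, and the expected error is at least $1>\epsilon$.

In (NC), let $g=\nabla F_{1/4}(\hat x)$, and let $y$ be the proximal point. We show that $\|g\|^2\ge1/2400$. We may assume $\|g\|\le1$, so $\|y-\hat x\|\le1/4$ and (11) applies to $\hat x$.

Each unfinished chain has at least $N_i$ coordinates with $z_l^i(\hat x)\le1$. If all its coordinates exceed 2 at $y$, it contributes at least $\omega_i$ to $\|y-\hat x\|^2$. Such chains have total weight at most $1/16$. Lemma 3 therefore applies at $y$ to chains of total weight at least $7/16$, and

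$$\|\nabla f(y)\|^2\ge\frac7{16\cdot507}>\frac1{1200}.$$

Summation by parts in (10) gives

$$\langle\nabla H_N(z),z\rangle=\sum_lT_l(z_{l-1}-z_l)-5T_1-\sum_l\pi(z_l)z_l\ge-10PN.$$

So $\langle\nabla f(y),y\rangle\ge-10P$. Now $g=\nabla f(y)+\alpha y$, where $\alpha\ge0$, and $\alpha=0$ unless $\|y\|=R$. Consequently

$$\|g\|^2\ge\frac1{1200}-20P\alpha+\alpha^2R^2\ge\frac1{1200}-\frac{100P^2}{R^2}\ge\frac1{2400}.$$

Thus $\mathbb E\|g\|^2\ge1/3000>\epsilon^2$.

In both tasks the reduction fails on average over the orthonormal family. It therefore fails for some fixed family. ∎

## Appendix D: Proofs of the Corollaries

**Proof of Corollary 1.** Put $x=\gamma/\sigma$. The first term of (2) is $a\sqrt x+bx^{1/2-p}$. Its infimum has order $a+a^{1-1/(2p)}b^{1/(2p)}$, and this order is attained at $x_*=\max\{1,(b/a)^{1/p}\}$. If $q=1$, the integral vanishes and we are done.

Let $q<1$. Put $\alpha=p/(1-q)$ and $s_x=(x^{1-q}/\zeta)^{1/2}$. Then $\eta(\gamma)=\nu s_x$, and $\mathsf c(\nu s)=a+b(\zeta s^2)^{-\alpha}$ for $s\ge1$. With $a$ set to zero, the two terms of (2) are

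$$B_1(x)=bx^{1/2-p},\qquad B_2(x)=b\zeta^{-\alpha}\Big(\int_1^{\max\{1,s_x\}}s^{-\alpha}ds\Big)^2.$$

The first decreases and the second is nondecreasing. So for every $x$, $\inf(B_1+B_2)$ lies between $\min\{B_1(x),B_2(x)\}$ and $B_1(x)+B_2(x)$.

- **Case $\alpha>1$.** At $s_x=2$ both terms are $\Omega(b\zeta^{-\alpha})$. As $x\to\infty$ their sum is $O(b\zeta^{-\alpha})$.
- **Case $\alpha<1$.** Here $q<1/2$. At $x=\zeta^{2/(1-2q)}$ we have $s_x\ge2$, and both terms have order $b\zeta^{-(2p-1)/(1-2q)}$.
- **Case $\alpha=1$.** The same $x$ gives a sum of order $b\zeta^{-1}\log^2\zeta$. At $x=\zeta^\theta$, for fixed $\theta\in(\frac1{1-q},\frac2{1-2q})$, both terms are at least of this order.

Restoring $a$ only increases (2), which proves the lower bound.

For the upper bound, take $x=1$ if $b\le a$. Otherwise $V_\gamma\le2(B_1+B_2)(x)$ for all $x\le x_*$. Take $x$ to be the smaller of $x_*$ and a near-minimizer of $B_1+B_2$. ∎

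**Proof of Corollary 2.** Apply Theorems 2 and 3 and Corollary 1 with $p=1$, $a=n+d$, $b=dL/\sigma$ and $q\in\{0,1\}$. Note that $\mathcal C(\sigma)/\inf\mathcal C\le1+L/\sigma$.

For the lower bound, first multiply $b$ by a small absolute constant $c$, which only lowers costs. Then $\gamma_*=cL$ is admissible, and the hard function is $L$-smooth.

For $\mathcal K>0$, replace $a$ by $a\Lambda$ with $\Lambda=O(\log(2+b/a))$, and use $a\Lambda=O(a+\sqrt{ab})$. ∎

## Appendix E: Auxiliary Lemmas

**Lemma 2.** *Let $\kappa=10^{-3}$. In $\mathrm{Solve}(\gamma,w,h)$, let $\bar y$ be the exact minimizer, let $\bar g=\gamma(c-\bar y)$, and let $\operatorname{gap}$ denote the subproblem gap. Then*

$$\mathbb E[2\gamma\operatorname{gap}(y)]\le\kappa\|\bar g-h\|^2+\frac{4\eta(\gamma)^2}{1-\mathcal K}+2^{-\Lambda}\cdot2\gamma\operatorname{gap}(x_0).$$

*Proof.* This is immediate if $\mathcal K=0$. Otherwise, repeat the solver on each $\Psi_i$ often enough to get contraction $\kappa/8$. By A1, the accumulated floor is at most $\delta'=\delta(\gamma)/(1-\mathcal K)$.

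The function $\Psi_0$ is the subproblem up to an additive constant. Put

$$B=\frac\gamma2\|\bar y-w\|^2=\frac{\|\bar g-h\|^2}{2\gamma},\qquad m_i=\min\Psi_i.$$

Then $\Psi_i\le\Psi_{i+1}$ and $m_0\le m_i\le m_0+2^iB$.

Let $y_i$ be the output for $\Psi_i$, with $y_{\Lambda+1}=x_0$, and put $E_i=\mathbb E\Psi_i(y_i)-m_i$. For $0\le i\le\Lambda$,

$$E_i\le\tfrac\kappa8\big(E_{i+1}+2^{i+1}B\big)+\delta'.$$

Also $\frac\gamma2\|x_0-w\|^2\le2\operatorname{gap}(x_0)+2B$, so $E_{\Lambda+1}\le2^{\Lambda+2}(\operatorname{gap}(x_0)+B)$. Unrolling the recursion,

$$E_0\le2(\kappa/4)^{\Lambda+1}(\operatorname{gap}(x_0)+B)+\tfrac\kappa3B+2\delta'\le2^{-\Lambda}\operatorname{gap}(x_0)+\kappa B+2\delta'.$$

Multiply by $2\gamma$. ∎

**Lemma 3.** *For the chain of task (NC), if $N\ge2$ and some $z_l\le2$, then $\|\nabla H_N(z)\|^2\ge N/507$.*

*Proof.* Put $v=-\nabla H_N(z)$. The *run* from $l$ is $\mathcal R=\{l,\dots,l'\}$, where $l'\ge l$ is least with $T_{l'+1}=0$. Along a run, $z$ drops by more than $1/N$ per step. By (10),

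$$\sum_{s\in\mathcal R}v_s=T_l+\sum_{s\in\mathcal R}\pi(z_s).$$

If $z_l\le4$, at most $4N$ entries of the run lie in $(-2,2)$, and all its other entries have $\pi=1$.

*Case 1: some $l$ has $z_l\le4$ and $T_l=N$.* Its run satisfies

$$\sum_{s\in\mathcal R}v_s\ge N+(|\mathcal R|-4N)_+\ge\max\{N,|\mathcal R|/4\}.$$

Cauchy–Schwarz gives $\|v\|^2\ge N/4$.

*Case 2: there is no such $l$.* Then every step that ends at or below 4 drops by less than $2/N$. Let $\beta\in\{3,4\}$. Any stretch that starts above $\beta$ and ends at or below $\beta-1$ has at least $\lfloor N/2\rfloor\ge N/3$ entries in $(\beta-1,\beta]$.

Since $z_0=5$, at least $N/3$ indices have $z_l\in(3,4]$. Let $\mathcal U$ be the union of their runs. Runs are nested or disjoint, so $\mathcal U$ is a disjoint union of runs that start in $(3,4]$.

If such a run goes below 2, it has at least $N/3$ entries in $(2,3]$. Hence in every such run at least a fraction $\frac{N/3}{N/3+4N}=\frac1{13}$ of the entries have $\pi=1$. Therefore $\sum_{s\in\mathcal U}v_s\ge|\mathcal U|/13$, and

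$$\|v\|^2\ge|\mathcal U|/169\ge N/507.\qquad∎$$
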